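\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}

\title[Polynomial impulse controls]{Polynomial impulse controls for the
1-D heat equation with dynamic boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of Chorfi, El Guermai, Maniar and Zouhair:
the heat equation on a bounded interval with dynamic boundary conditions is
approximately controllable at time $T$ by one localized impulse at a time
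$\tau\in(0,T)$, and reducing the norm of the state by a factor $\varepsilon$
costs at most $\M_1\e^{\M_2/(T-\tau)}\varepsilon^{-\delta}$. Our impulse is the
polynomial that cancels the first few moments of the state. Its size is
estimated by factoring it, and the final state is estimated by Taylor's formula.
No Carleman computation, spectral inequality or minimization problem is
involved. The same two estimates give the logarithmic convexity inequality of
those authors. The constants are explicit, $\delta>0$ is arbitrary, and the
control region may be any set of positive measure.
\end{abstract}

\maketitle

\section{Introduction and main results}

An impulse control modifies the state of a system at a single instant and then
leaves it to evolve freely. For a diffusion process, the task is therefore to
produce a state that dissipates quickly, while acting only on a small region.
We study this problem for the system
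\begin{equation}\label{sys}
\begin{cases}
\partial_t\psi-\partial_{xx}\psi=0, & x\in(a,b),\ t\in(0,T)\setminus\{\tau\},\\
\partial_t\psi(a,t)-\partial_x\psi(a,t)=0, & t\in(0,T)\setminus\{\tau\},\\
\partial_t\psi(b,t)+\partial_x\psi(b,t)=0, & t\in(0,T)\setminus\{\tau\},\\
\Psi(\tau)=\Psi(\tau^-)+(\mathbf{1}_\omega h,0,0),\\
\Psi(0)=\Psi^0.
\end{cases}
\end{equation}
Here $(a,b)$ is a bounded interval, $0<\tau<T$, and $h\in L^2(\omega)$ is the
control, acting on $\omega\subset(a,b)$. The state
$\Psi(t)=(\psi(\cdot,t),\psi(a,t),\psi(b,t))$ lies in the real Hilbert space
$\LL:=L^2(a,b)\times\mathbb{R}^2$, whose product inner product and norm are
denoted by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For $\varepsilon>0$,
the cost of approximate impulse control is
\[
K(T,\varepsilon):=\sup_{\|\Psi^0\|=1}\
\inf\big\{\|h\|_{L^2(\omega)}:\ \|\Psi(T)\|\le\varepsilon\big\}.
\]

Impulse controls for heat equations with static boundary conditions were studied
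by Phung, Wang and Xu \cite{PWX} and by Qin and Wang \cite{QW}. For dynamic
boundary conditions, see \cite{CGMZ2} for the multi-dimensional problem with
surface diffusion, and \cite{AJMZ} for distributed controls on an interval.
System \eqref{sys} was treated by Chorfi, El Guermai, Maniar and Zouhair
\cite[Theorem 4.3]{CGMZ}. For a nonempty open set $\omega\Subset(a,b)$, they
proved that $K(T,\varepsilon)\le\M_1\e^{\M_2/(T-\tau)}\varepsilon^{-\delta}$ for
some positive constants $\M_1,\M_2,\delta$. They first obtain a logarithmic
convexity estimate by the Carleman commutator method of \cite{Ph}, which requires
a long analysis of boundary terms. The control is then found by minimizing a
quadratic functional on $\LL$.

For the usual heat equation, another route is known. A spectral inequality for
sums of eigenfunctions yields an observation estimate at one time
\cite{AEWZ,BM}, and duality then yields the control \cite{PWX}. On an interval,
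Green, Le Balc'h, Martin and Orsoni \cite[Section 3.2]{GLMO} and Marbach
\cite[Section 2.5 and Lemma A.1]{Ma} prove spectral inequalities by elementary
means. They start from a Remez inequality for smooth functions, obtained by
Lagrange interpolation at well-separated points of $\omega$; see also \cite{KL}.
These are the simplest earlier arguments that we know, and the closest to ours.

Our observation is that for \eqref{sys} the spectral inequality, the
interpolation and the duality can all be omitted. We take for $h$ the polynomial
of degree less than $2n$ that makes $\Psi(\tau)$ orthogonal to all polynomials of
degree less than $2n$. This costs at most $C^n$. By Taylor's formula, the free
evolution during a time $t$ multiplies the norm of such a state by at most
$(C/t)^n/n!$, and it only remains to choose $n$. The polynomials do not have to
satisfy any boundary condition, and their span does not have to be invariant
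under the evolution.

Throughout the paper, $\omega\subset(a,b)$ is a measurable set of Lebesgue
measure $|\omega|>0$, and $\delta>0$ is arbitrary. We put $L:=b-a$,
\[
C_1:=L(L+1),\qquad
C_2:=\sqrt{\frac{L+2}{|\omega|}}\,\Big(\frac{4\e L}{|\omega|}\Big)^2>1,
\]
and
\begin{equation}\label{const}
\M_1:=2\cdot4^\delta C_2,\qquad \M_2:=\delta\, C_1C_2^{1+1/\delta},\qquad
\kappa(t,\varepsilon):=\frac{\M_1\e^{\M_2/t}}{\varepsilon^\delta}.
\end{equation}

The first result concerns the uncontrolled equation.

\begin{theorem}\label{thm:obs}
Let $T>0$, and let $U=(u,u(a,\cdot),u(b,\cdot))$ solve \eqref{sys} with $h=0$
and initial state $U^0\in\LL$. Then, for every $\varepsilon>0$,
\begin{equation}\label{obs}
\|U(T)\|^2\le\kappa(T,\varepsilon)^2\,\|u(\cdot,T)\|_{L^2(\omega)}^2
+\varepsilon^2\|U^0\|^2.
\end{equation}
Moreover, with $\beta:=1/(1+\delta)$,
\begin{equation}\label{logc}
\|U(T)\|\le\Big(\M_1\e^{\M_2/T}\|u(\cdot,T)\|_{L^2(\omega)}\Big)^{\beta}\,
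\|U^0\|^{1-\beta}.
\end{equation}
\end{theorem}

The second and main result is the controllability theorem. Its proof does not
use Theorem \ref{thm:obs}.

\begin{theorem}\label{thm:main}
Let $0<\tau<T$. For every $\varepsilon>0$ and $\Psi^0\in\LL$, there is a
polynomial $h$ such that the solution of \eqref{sys} satisfies
\begin{equation}\label{joint}
\frac{\|h\|_{L^2(\omega)}^2}{\kappa(T-\tau,\varepsilon)^2}
+\frac{\|\Psi(T)\|^2}{\varepsilon^2}\le\|\Psi^0\|^2.
\end{equation}
In particular,
\[
K(T,\varepsilon)\le\frac{\M_1\e^{\M_2/(T-\tau)}}{\varepsilon^\delta}.
\]
Moreover, for every $\Psi^0\in\LL$, the final states $\Psi(T)$ obtained as $h$
ranges over $L^2(\omega)$ are dense in $\LL$.
\end{theorem}

\begin{remark}
We add two comments on the relation with earlier work.
\begin{itemize}
\item These theorems contain Lemma 1.1, Lemma 3.1 and Theorem 4.3 of
\cite{CGMZ}. As in that paper, the cost bound and \eqref{obs} hold with the same
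constants. In addition, $\omega$ need not be open and $\delta$ can be prescribed.
For static boundary conditions, both improvements are known \cite{AEWZ,BM,PWX}.
\item The ingredients are classical. Cancelling finitely many components of the
state and letting the rest dissipate is the basic step of Lebeau and Robbiano
\cite{LR}, who use eigenfunctions where we use polynomials. That vanishing
moments accelerate the decay of heat is well known in the whole space \cite{DZ}.
Lemma \ref{lem:remez} is a non-sharp $L^2$ form of the Remez inequality
\cite{Re}, which we prove by the standard device of averaging $\log|p|$. The
triangle inequality argument of Section \ref{sec:log} is also standard; Zhu
\cite[Lemma 4.1]{Zh} applies it to spaces transported by the evolution. Our
contribution is to combine these ideas in a direct construction of the control.
\end{itemize}
\end{remark}

Section \ref{sec:wp} collects what we need about the semigroup, and Section
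\ref{sec:poly} contains the estimates on polynomials. The two theorems are
deduced from them in Sections \ref{sec:log} and \ref{sec:control}.

\section{Wellposedness of the system}\label{sec:wp}

For $v\in C([a,b])$ we write $\widehat v:=(v,v(a),v(b))\in\LL$, so that
\begin{equation}\label{sup}
\|\widehat v\|\le\sqrt{L+2}\,\max_{[a,b]}|v|.
\end{equation}
The free evolution is governed by the operator
\[
\A\widehat v:=\big(v'',\,v'(a),\,-v'(b)\big),\qquad
D(\A):=\{\widehat v:\ v\in H^2(a,b)\}.
\]
The following fact is standard (see \cite[Section 2]{CGMZ}). We include a proof
for completeness.

\begin{proposition}\label{prop:sa}
The operator $\A$ is self-adjoint and nonpositive on $\LL$.
\end{proposition}

\begin{proof}
For $v\in H^2(a,b)$ and $w\in H^1(a,b)$, integration by parts gives
$\langle\A\widehat v,\widehat w\rangle=-\int_a^bv'w'\dd x$. Thus $\A$ is
symmetric and nonpositive. Given $F\in\LL$, the Riesz representation theorem
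provides $v\in H^1(a,b)$ with
\[
\langle\widehat v,\widehat w\rangle+\int_a^bv'w'\dd x=\langle F,\widehat w\rangle
\qquad\text{for all }w\in H^1(a,b).
\]
Compactly supported $w$ show that $v\in H^2(a,b)$ and that
$(I-\A)\widehat v$ and $F$ have the same first component. The other two
components then agree because $w(a)$ and $w(b)$ are arbitrary. Hence
$(I-\A)^{-1}$ is everywhere defined, bounded, symmetric and injective, and so
$\A$ is densely defined and self-adjoint.
\end{proof}

Consequently, the operators $\e^{t\A}$, $t\ge0$, are injective self-adjoint
contractions. Solutions of \eqref{sys} are understood in the mild sense, so that
\[
\Psi(\tau^-)=\e^{\tau\A}\Psi^0,\qquad \Psi(T)=\e^{(T-\tau)\A}\Psi(\tau).
\]
For $t>0$ and $n\ge1$, the spectral theorem gives
$\|\A^n\e^{t\A}\|\le\sup_{\lambda\ge0}\lambda^n\e^{-t\lambda}\le n!/t^n$.
Since $\A$ differentiates the first component twice, for every $V\in\LL$ we have
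\begin{equation}\label{smooth}
\e^{t\A}V=\widehat v\quad\text{with}\quad v\in H^{2n}(a,b),\qquad
\|v^{(2n)}\|_{L^2(a,b)}\le\frac{n!}{t^n}\,\|V\|.
\end{equation}

\section{Polynomial estimates}\label{sec:poly}

For $n\ge1$ and $t>0$, let $\PP_n$ be the space of real polynomials of degree
less than $2n$, and let
\[
\eta_n(t):=\frac{1}{n!}\Big(\frac{C_1}{t}\Big)^n.
\]
We first show that free solutions are very close to polynomials.

\begin{lemma}\label{lem:taylor}
For every $V\in\LL$ there is $p\in\PP_n$ with
$\|\e^{t\A}V-\widehat p\,\|\le\eta_n(t)\|V\|$.
\end{lemma}

\begin{proof}
Let $v$ be as in \eqref{smooth}, and let $p$ be its Taylor polynomial of order
$2n-1$ at $a$. By the integral form of the remainder and the Cauchy--Schwarz
inequality,
\[
\max_{[a,b]}|v-p|\le\frac{L^{2n-1}}{(2n-1)!}\int_a^b|v^{(2n)}|\dd x
\le\frac{L^{2n}}{\sqrt L}\,\frac{n!}{(2n-1)!}\,\frac{\|V\|}{t^n}.
\]
The claim follows from \eqref{sup}, since $(2n-1)!\ge(n!)^2$ and
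$\sqrt{(L+2)/L}\le(1+1/L)^n$.
\end{proof}

Next, a polynomial is controlled by its restriction to $\omega$.

\begin{lemma}\label{lem:remez}
Every $p\in\PP_n$ satisfies $\|\widehat p\,\|\le C_2^n\|p\|_{L^2(\omega)}$.
\end{lemma}

\begin{proof}
Assume $p\ne0$, and let $z_1,\dots,z_m$, $m<2n$, be its complex roots, counted
with multiplicity. Fix $x\in[a,b]$. For $y\in\omega$ we have
$|x-z_j|\le|y-z_j|+L$. Hence, for all but finitely many $y\in\omega$,
\begin{equation}\label{roots}
\log|p(x)|\le\log|p(y)|
+\sum_{j=1}^m\log\Big(1+\frac{L}{|y-\operatorname{Re}z_j|}\Big).
\end{equation}
We average over $y\in\omega$. By Jensen's inequality, the mean of $\log|p|$ is at
most $\log\big(|\omega|^{-1/2}\|p\|_{L^2(\omega)}\big)$. The $j$th term of the
sum is a decreasing function of $|y-\operatorname{Re}z_j|$. Its mean over
$\omega$ is therefore at most its mean over the interval of length $|\omega|$
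centered at $\operatorname{Re}z_j$, which is
\[
\frac{2}{|\omega|}\int_0^{|\omega|/2}\log\Big(1+\frac Ls\Big)\dd s
\le\frac{2}{|\omega|}\int_0^{|\omega|/2}\log\frac{2L}{s}\dd s
=\log\frac{4\e L}{|\omega|}.
\]
Thus \eqref{roots} gives
$|p(x)|\le(4\e L/|\omega|)^{m}\,|\omega|^{-1/2}\|p\|_{L^2(\omega)}$, and we
conclude by \eqref{sup}.
\end{proof}

Finally, we choose the degree so that the factorial in the first lemma outweighs
the power in the second.

\begin{lemma}\label{lem:degree}
For every $t>0$ and $\varepsilon\in(0,1]$ there is $n\ge1$ such that
\[
C_2^n\le\frac{\kappa(t,\varepsilon)}{2}\qquad\text{and}\qquad
C_2^n\,\eta_n(t)\le\frac{\varepsilon}{4}.
\]
\end{lemma}

\begin{proof}
Put $q:=C_2^{1/\delta}>1$ and $s:=qC_1C_2/t$. Let $n\ge1$ be the integer with
$q^{n-1}<4\e^{s}/\varepsilon\le q^n$. Then, by \eqref{const},
\[
C_2^n=C_2\,(q^{n-1})^\delta\le C_2\Big(\frac{4\e^s}{\varepsilon}\Big)^\delta
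=\frac{\kappa(t,\varepsilon)}2,
\qquad
C_2^n\,\eta_n(t)=\frac{s^n}{n!\,q^n}\le\frac{\e^s}{q^n}\le\frac\varepsilon4.
\qedhere
\]
\end{proof}

\section{Logarithmic convexity estimate}\label{sec:log}

\begin{proof}[Proof of Theorem \ref{thm:obs}]
For $\varepsilon>1$, \eqref{obs} follows from $\|U(T)\|\le\|U^0\|$. Let
$\varepsilon\in(0,1]$. With $t=T$ and $V=U^0$, take $n$ from Lemma
\ref{lem:degree} and then $p$ from Lemma \ref{lem:taylor}. Set
$r:=\|U(T)-\widehat p\,\|\le\eta_n(T)\|U^0\|$. By Lemma \ref{lem:remez},
\[
\|U(T)\|\le r+C_2^n\|p\|_{L^2(\omega)}
\le C_2^n\|u(\cdot,T)\|_{L^2(\omega)}+2C_2^n\,r,
\]
and the choice of $n$ gives
\begin{equation}\label{half}
2\|U(T)\|\le\kappa(T,\varepsilon)\|u(\cdot,T)\|_{L^2(\omega)}+\varepsilon\|U^0\|.
\end{equation}
Squaring yields \eqref{obs}. To prove \eqref{logc}, we may assume $U(T)\ne0$.
With $\varepsilon=\|U(T)\|/\|U^0\|\in(0,1]$, inequality \eqref{half} becomes
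\[
\|U(T)\|^{1+\delta}\le\M_1\e^{\M_2/T}\|u(\cdot,T)\|_{L^2(\omega)}\|U^0\|^\delta,
\]
which is \eqref{logc}.
\end{proof}

\section{Approximate impulse controllability}\label{sec:control}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $\varepsilon>1$, \eqref{joint} holds with $h=0$. Let $\varepsilon\in(0,1]$,
put $t:=T-\tau$, and take $n$ from Lemma \ref{lem:degree}.

\smallskip
\noindent\textbf{Step 1. The control.}
Since $|\omega|>0$, the form $\int_\omega hp\dd x$ is an inner product on the
finite-dimensional space $\PP_n$. So there is a unique $h\in\PP_n$ with
\begin{equation}\label{mom}
\int_\omega hp\dd x=-\langle\Psi(\tau^-),\widehat p\,\rangle
\qquad\text{for all }p\in\PP_n.
\end{equation}
Taking $p=h$ and using Lemma \ref{lem:remez}, we get
$\|h\|_{L^2(\omega)}^2\le\|\Psi^0\|\,C_2^n\|h\|_{L^2(\omega)}$. Hence
\begin{equation}\label{cost}
\|h\|_{L^2(\omega)}\le C_2^n\|\Psi^0\|\le\frac{\kappa(t,\varepsilon)}{2}\|\Psi^0\|.
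\end{equation}

\noindent\textbf{Step 2. The final state.}
By \eqref{mom}, $\langle\Psi(\tau),\widehat p\,\rangle=0$ for all $p\in\PP_n$.
Let $p$ be given by Lemma \ref{lem:taylor} for $V=\Psi(T)$. Since
$\Psi(T)=\e^{t\A}\Psi(\tau)$ and $\e^{t\A}$ is self-adjoint,
\[
\|\Psi(T)\|^2=\big\langle\Psi(\tau),\,\e^{t\A}\Psi(T)-\widehat p\,\big\rangle
\le\eta_n(t)\,\|\Psi(\tau)\|\,\|\Psi(T)\|.
\]
By \eqref{cost}, $\|\Psi(\tau)\|\le2C_2^n\|\Psi^0\|$. Therefore
\[
\|\Psi(T)\|\le2C_2^n\,\eta_n(t)\|\Psi^0\|\le\frac\varepsilon2\|\Psi^0\|.
\]
Together with \eqref{cost}, this proves \eqref{joint} and the bound on
$K(T,\varepsilon)$.

\smallskip
\noindent\textbf{Step 3. Other targets.}
Let $Z\in\LL$. By linearity, the controls just constructed for the initial state
$\Psi^0-Z$ steer $\Psi^0$ to within $\varepsilon\|\Psi^0-Z\|$ of $\e^{T\A}Z$,
with $\varepsilon$ as small as we wish. The vectors $\e^{T\A}Z$ are dense in
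$\LL$, because $\e^{T\A}$ is self-adjoint and injective. This proves the last
assertion.
\end{proof}

\begin{remark}
The control is determined by $2n$ moments of the state just before the impulse.
Writing $h(x)=\sum_{k=0}^{2n-1}h_kx^k$, condition \eqref{mom} is the symmetric
positive definite system
\[
\sum_{k=0}^{2n-1}h_k\int_\omega x^{j+k}\dd x
=-\int_a^bx^j\psi(x,\tau^-)\dd x-a^j\psi(a,\tau^-)-b^j\psi(b,\tau^-),
\]
where $0\le j<2n$. The parameters $T$ and $\varepsilon$ enter only through $n$.
\end{remark}

\section{Conclusions and remarks}

The controllability theorem and the logarithmic convexity estimate of
\cite{CGMZ} both follow from Taylor's formula and an elementary inequality for
polynomials. The dynamic boundary conditions, which account for much of the work
in the commutator method, are used only to show that $\A$ is self-adjoint and
nonpositive.

The argument relies on \eqref{smooth}, which is immediate here because the
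equation is one-dimensional and has constant coefficients. We claim nothing for
rough coefficients or higher dimensions. Nor do we claim that the polynomial
control has minimal norm, or that the constants \eqref{const} are optimal.

\end{document}
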